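# Minimax Regret Against Myerson's Auction with Regular Values and Unknown Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one item to $n\ge 2$ buyers with values in $[0,1]$ through a dominant-strategy mechanism. She does not know the value distribution. Her regret is measured against the *second-best* benchmark, the revenue of the optimal auction for the true distribution. Anunrojwong, Balseiro and Besbes solved the analogous first-best problem and left this one open, observing that it has no pure saddle point.

We solve it for every $n$ when buyers participate independently with a common unknown probability and the participants' values are i.i.d. from an unknown regular distribution. The minimax regret is exactly $\frac1e(1-\frac1n)^{n-1}$. One auction is optimal for all $n$: draw a reserve $r$ with density $1/r$ on $[1/e,1]$, run a second-price auction, and *waive the reserve if the second-highest bid is at least $r/e$*. It remains optimal under exchangeable affiliated participation and under mixtures. Every second-price auction with a bid-independent random reserve has worst-case regret at least 20% higher.

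Regularity cannot be dropped. Over arbitrary i.i.d. distributions, the minimax regret exceeds our formula by a positive constant, uniformly in $n$. We do not determine the exact value for that class.

**Keywords:** prior-independent mechanism design, minimax regret, second-best benchmark, reserve prices.

## 1 Introduction

The optimal auction of Myerson (1981) requires the seller to know the distribution of values. Prior-independent mechanism design asks how much she loses without this knowledge, and which auction keeps the loss smallest.

Anunrojwong, Balseiro and Besbes (2022), henceforth ABB, answer a related question exactly. They compare the seller with an oracle who knows the realized values. For i.i.d. values in $[0,1]$, they show that a second-price auction with a random reserve minimizes worst-case regret. This first-best regret includes information rents that even a seller who knew the distribution would pay. Indeed, at their saddle point, learning the distribution would not raise revenue at all.

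To isolate the cost of not knowing the distribution, one has to compare with Myerson's revenue. ABB name this as their first open direction and prove that the regret is at least $e^{-2}$. They also explain why their method does not apply. Any single distribution can be answered with zero regret, so Nature must randomize over distributions. The seller may then use each bid to learn about the others.

We find such a mixed saddle point in closed form, for every number of buyers. Our seller knows that values are regular and bounded, but knows neither their distribution nor how likely a buyer is to be interested in the item.

### 1.1 Summary of Main Contributions

Throughout, $\kappa_n=(1-1/n)^{n-1}$. This is the largest possible probability that exactly one of $n$ independent, equally likely events occurs. For $n\ge2$ it lies in $(1/e,1/2]$.

**Regular values with independent participation.** Theorem 1 shows that the minimax regret is $\kappa_n/e$, and that a second-price auction with a waived random reserve attains it. The lower bound is the argument of ABB. The auction and the matching upper bound are new. The proof shows that, for this auction, the worst cases are markets in which all participants have the same value.

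| $n$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Second-best minimax regret (Theorem 1) | 0.1839 | 0.1635 | 0.1507 | 0.1425 | 0.1353 |
| Lower bound for bid-independent reserves (Proposition 4) | 0.221 | 0.207 | 0.197 | 0.190 | 0.184 |
| First-best minimax regret (ABB) | 0.3238 | 0.3093 | 0.2979 | 0.2896 | 0.2815 |

*Table 1: Worst-case regret for regular values in $[0,1]$ and an unknown participation probability.*

**Dependence.** The same auction and value apply to exchangeable affiliated participation, and to mixtures of the markets above (Proposition 3).

**Irregular values.** Over all i.i.d. distributions, the minimax regret is at least $\kappa_n(1/e+\varepsilon_0)$ for an absolute constant $\varepsilon_0>0$ (Theorem 2). So the bound $e^{-2}$ of ABB is the exact large-market limit in our class, and is not tight for arbitrary distributions.

**General insights.** On our class, an ordinary random reserve is at least 20% worse than optimal (Proposition 4). Non-truthful mechanisms cannot improve on our auction there, even if the participants know the distribution and who is present. On arbitrary i.i.d. distributions, such mechanisms do strictly better than every dominant-strategy mechanism, provided the seller selects the equilibrium (Proposition 5).

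### 1.2 Related Work

Bergemann and Schlag (2008) solve the one-buyer problem, where the two benchmarks give the same minimax regret. Our reserve has the distribution of their random price. Against the first-best benchmark, Koçyiğit, Kuhn and Rujeerapaiboon (2024) treat arbitrary correlation. Anunrojwong, Balseiro and Besbes (2023) add a lower bound on values, and Anunrojwong (2027) treats several units. Bachrach et al. (2026) study maxmin revenue given expected order statistics, and show that dominant strategies cost nothing there.

Work against Myerson's benchmark mostly concerns the revenue ratio, with all $n$ buyers present and no bound on values. Bulow and Klemperer (1996) give the guarantee $1-1/n$ for regular distributions, and Fu et al. (2015) improve on it by sometimes inflating the second bid. For two buyers, Allouah and Besbes (2020) treat monotone hazard rates, and Hartline, Johnsen and Li (2020) optimize scale-invariant mechanisms for regular distributions. Hartline (2026) surveys this literature, and Anunrojwong (2027, Section 1.2) describes recent shape-restricted results for more buyers. We know of no earlier exact solution for additive regret against Myerson's benchmark with two or more i.i.d. buyers.

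Several ingredients come from earlier work. Offering the highest bidder a price that depends on the other bids goes back to Ronen (2001). Bounding a concave revenue curve by its chord is the geometric argument of Dhangwatnotai, Roughgarden and Yan (2015). Hartline and Johnsen (2021) develop lower bounds from distributions over distributions. Random and ambiguous numbers of bidders appear in McAfee and McMillan (1987) and Levin and Ozdenoren (2004).

## 2 Problem Formulation

There are $n\ge2$ buyers with values $\mathbf v\in[0,1]^n$ drawn from a joint distribution $\mathbf F$. The two highest values are $v^{(1)}\ge v^{(2)}$.

**Seller's problem.** A mechanism $m=(\mathbf x,\mathbf p)$ consists of measurable allocation probabilities $x_i(\mathbf v)\ge0$, with $\sum_i x_i(\mathbf v)\le1$, and expected payments $p_i(\mathbf v)$. The class $\mathcal M$ contains the mechanisms that are dominant-strategy incentive compatible and ex post individually rational:
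$$v_ix_i(\mathbf v)-p_i(\mathbf v)\ \ge\ \max\{0,\ v_ix_i(\hat v_i,\mathbf v_{-i})-p_i(\hat v_i,\mathbf v_{-i})\}\qquad\text{for all } i,\mathbf v,\hat v_i .$$
We use three standard consequences (Myerson 1981). The allocation $x_i$ is nondecreasing in $v_i$. Buyer $i$'s utility is at least $\int_0^{v_i}x_i(s,\mathbf v_{-i})\,ds$. The total payment is at most $v^{(1)}$.

Define
$$\mathrm{Rev}(m,\mathbf F)=\mathbb E_{\mathbf F}\sum_ip_i(\mathbf v),\qquad \mathrm{OPT}(\mathbf F)=\sup_{m\in\mathcal M}\mathrm{Rev}(m,\mathbf F),\qquad R(m,\mathbf F)=\mathrm{OPT}(\mathbf F)-\mathrm{Rev}(m,\mathbf F).$$
For a class $\mathcal F$ of distributions, the minimax regret is
$$\mathcal R_n(\mathcal F)=\inf_{m\in\mathcal M}\ \sup_{\mathbf F\in\mathcal F}R(m,\mathbf F).$$

**Admissible distributions.** For a distribution $G$ on $(0,1]$, write $S(v)=G([v,1])$.

**Definition 1.** $G$ is *regular* if $1/S$ is convex on the interval where $S>0$. A *regular market* consists of a random set $A\subseteq\{1,\dots,n\}$ of active buyers and a regular distribution $G$. Given $A$, the active buyers have i.i.d. values from $G$, and the others have value $0$. The class $\mathcal F_{\rm reg}$ contains the regular markets in which buyers are active independently with some common probability $\theta\in[0,1]$.

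When $G$ has a positive density $g$, convexity of $1/S$ is Myerson's condition that $v-S(v)/g(v)$ be nondecreasing. The definition also allows an atom at the top of the support, so point masses are regular. We write $\mathcal F_{\rm iid}\supset\mathcal F_{\rm reg}$ for the class of all i.i.d. distributions on $[0,1]^n$.

### 2.1 Problem Formulation Discussion

**Participation.** The class $\mathcal F_{\rm reg}$ imposes Myerson's condition on positive values and leaves the mass at zero free. Such a mass arises when the seller can count potential buyers but not interested ones. It also arises when values are measured net of the seller's cost. If the net value $\tilde v\le1$ has a regular distribution that may extend below zero, then $\max(\tilde v,0)$ has a marginal of our form. The class contains ABB's first-best worst case and the distributions in their second-best lower bound.

Fixing $\theta=1$ gives a smaller class, on which Bulow and Klemperer (1996) already imply regret at most $1/n$. Our exact value is for unknown $\theta$.

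**Benchmark.** In a regular market, the optimal auction does not depend on the law of $A$ (Section 3.2). The benchmark is therefore the same for a seller who knows $G$ and also observes who is active.

## 3 Analysis of Minimax Regret for Regular Values and Independent Participation

**Definition 2.** The *waived-reserve auction* $m^*$ draws $r$ with density $1/r$ on $[1/e,1]$.

- If $v^{(2)}\ge r/e$, a highest bidder wins and pays $v^{(2)}$.
- If $v^{(2)}<r/e$ and $v^{(1)}\ge r$, the highest bidder wins and pays $r$.
- Otherwise there is no sale.

For fixed $r$, a buyer whose highest rival bids $w$ faces the price $w$ if $w\ge r/e$, and the price $r$ otherwise. This price is at least $w$ and does not depend on his own bid. Hence $m^*\in\mathcal M$, even if $r$ is announced in advance.

For Nature's strategy, let $\mathbf F_b\in\mathcal F_{\rm reg}$ give each buyer, independently, value $b$ with probability $1/n$ and value $0$ otherwise. Let $D^*$ be the distribution of $b$ on $[1/e,1]$ with $\Pr(b\ge v)=1/(ev)$.

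**Theorem 1 (Optimal mechanism and minimax regret).** *For every $n\ge2$,*
$$\mathcal R_n(\mathcal F_{\rm reg})=\frac{\kappa_n}{e}=\frac1e\Big(1-\frac1n\Big)^{n-1}.$$
*The pair $(m^*,D^*)$ is a mixed saddle point: for all $\mathbf F\in\mathcal F_{\rm reg}$ and $m\in\mathcal M$,*
$$R(m^*,\mathbf F)\ \le\ \frac{\kappa_n}{e}\ \le\ \mathbb E_{b\sim D^*}R(m,\mathbf F_b).$$

**Remark.** The auction does not depend on $n$. With one buyer and the convention $v^{(2)}=0$, it is the random price of Bergemann and Schlag, and the formula gives their value $1/e$.

### 3.1 Key Ideas for the Proof of Theorem 1

Three observations suggest the mechanism.

1. A lone active buyer should face the Bergemann–Schlag price.
2. Under Nature's strategy, two active buyers share a value $b\ge1/e$, and a best response collects all of it. So the reserve should be gone once the second bid reaches $1/e$.
3. If all buyers have value $w<1/e$, the regret is $w$ times the probability that the reserve stays. To keep this at most $e^{-2}$, waiving must begin by $w=e^{-2}$.

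The threshold $r/e$ ranges over exactly $[e^{-2},e^{-1}]$.

The difficulty is that the waiver makes revenue non-monotone. The profile $(1,0)$ yields $1-1/e$, while $(1,1/e)$ yields only $1/e$. Nature could try to add weak buyers just above the waiver threshold. Under regularity, mass at such values forces mass at all higher values up to the monopoly price, where it helps the seller. Proposition 2 shows that Nature gains nothing on balance.

### 3.2 Regret of the Waived-Reserve Auction

Fix a regular market. In this subsection and in Proposition 2, the law of $A$ is arbitrary. Let $b$ maximize $vS(v)$, and put $\lambda=S(b)$. A maximizer exists by upper semicontinuity. For $q\in(0,1]$, define
$$V(q)=\max\{v\in[0,1]:S(v)\ge q\},\qquad \rho(q)=qV(q).$$

**Lemma 1.**

1. *The revenue curve $\rho$ is concave, has maximum $\rho(\lambda)=b\lambda$, and satisfies $\rho(S(u))\ge uS(u)$ for $u\le b$.*
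2. *The function $s\mapsto S(1/s)$ is concave on $[1/b,\infty)$.*

*Proof.* Let $\psi=1/S$, which is convex and nondecreasing. Its inverse $\gamma(s)=\max\{v:\psi(v)\le s\}$ is concave, so the perspective $\rho(q)=q\gamma(1/q)$ is concave. The other claims in part 1 follow from $V(S(u))\ge u$ and $\rho(q)\le V(q)S(V(q))\le b\lambda$.

For part 2, the sets $\{u:\psi(u)\le cu\}$ are intervals. Thus $uS(u)$ is quasiconcave, and hence nondecreasing on $(0,b]$. The function $S$ is locally Lipschitz on $(0,b)$ and left-continuous at $b$. With $u=1/s$, the derivative of $S(1/s)$ is $(uS(u))^2\psi'(u)$ almost everywhere. Both factors are nonnegative and nondecreasing in $u$, so the derivative is nonincreasing in $s$. ∎

We use Myerson's theorem in its revenue-curve form (Myerson 1981; Bulow and Roberts 1989). For any number of i.i.d. buyers with a concave revenue curve, the second-price auction with a reserve maximizing $vS(v)$ is revenue-optimal. Applying this conditionally on $A$ shows that the second-price auction with reserve $b$ attains $\mathrm{OPT}(\mathbf F)$.

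Write each active buyer's value as $V(q_i)$, with independent uniform quantiles $q_i$. Then $V(q_i)\ge u$ if and only if $q_i\le S(u)$. Let $N=|A|$ and
$$y(q)=\sum_{k\ge1}\Pr(N=k)\,k(1-q)^{k-1}.$$
This polynomial is nonnegative, nonincreasing and convex on $[0,1]$. Let $h(q)$ be the probability that exactly one active buyer has quantile at most $q$. Let $H(q)$ be the probability that at least two do. Then
$$h(q)=q\,y(q),\qquad H(q)=1-\mathbb E(1-q)^N-h(q),\qquad H'(q)=q\,|y'(q)|.$$

**Proposition 1.** *In a regular market with $b\ge1/e$,*
$$R(m^*,\mathbf F)=b\,h(\lambda)-\int_{1/e}^1\Big[S(r)\,y(S(r/e))+\frac1r\int_\lambda^{S(r/e)}\rho(q)|y'(q)|\,dq\Big]dr.\tag{1}$$

*Proof.* For $0<u\le r$,
$$\Pr(v^{(1)}\ge r,\ v^{(2)}<u)=S(r)\,y(S(u)),\qquad \mathbb E\big[v^{(2)}\mathbf 1(v^{(2)}\ge u)\big]=\int_0^{S(u)}V\,dH=\int_0^{S(u)}\rho\,|y'|\,dq.$$
Taking $u=r=b$ gives $\mathrm{OPT}(\mathbf F)=b\,h(\lambda)+\int_0^\lambda\rho|y'|\,dq$. Taking $u=r/e$ shows that, given $r$, the revenue of $m^*$ is
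$$rS(r)\,y(S(r/e))+\int_0^{S(r/e)}\rho\,|y'|\,dq.$$
Average against $dr/r$ and subtract. Note that $S(r/e)\ge\lambda$, because $r/e\le b$. ∎

### 3.3 Proof of Theorem 1

The main step is the following bound.

**Proposition 2 (Reduction to equal values).** *In every regular market, whatever the law of $A$,*
$$R(m^*,\mathbf F)\ \le\ \max_{q,t\in[0,1]}\ e^{-1-t}\big(h(q)+tH(q)\big).\tag{2}$$

The expression being maximized is itself a regret of $m^*$. It arises when each active buyer is retained with probability $q$ and all retained buyers have value $e^{-1-t}$.

*Proof.* We repeatedly use Chebyshev's integral inequality: for two nonincreasing functions on an interval, the mean of the product is at least the product of the means.

**Low monopoly price: $b\le1/e$.** When the second bid is $w$, the reserve stays with probability
$$\pi(w)=\min\{1,\max\{0,-1-\log w\}\}.$$
So $m^*$ earns at least $w-w\pi(w)$. The benchmark earns $b$ if exactly one value is at least $b$, earns $w$ if at least two are, and earns nothing otherwise. Hence
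$$R(m^*,\mathbf F)\le b\,h(\lambda)+H(\lambda)\sup_{w\ge b}w\pi(w).$$
The function $w\pi(w)$ increases up to $e^{-2}$ and is nonincreasing afterwards. Write $\max(b,e^{-2})=e^{-1-t}$ with $t\in[0,1]$. The supremum equals $te^{-1-t}$, and (2) follows with $q=\lambda$.

**High monopoly price: $b>1/e$.** We show that $R(m^*,\mathbf F)\le\max_qh(q)/e$, which gives (2) with $t=0$. If $y(\lambda)=0$, this is immediate from (1). Otherwise define
$$z(u)=\frac{S(u)}{\lambda}\quad(0<u\le b),\qquad \beta(r)=1-\frac{y(S(r/e))}{y(\lambda)}\quad(1/e\le r\le1).$$
Then $z\ge1$, and $\beta$ is nonincreasing with values in $[0,1]$. Let $\bar\beta$ be the mean of $\beta$ over $[1/e,b]$.

*(i) Splitting the regret.* On $[\lambda,S(r/e)]$, both $\rho$ and $|y'|$ are nonincreasing, and $\rho$ lies above its chord. Chebyshev's inequality and Lemma 1 give
$$\int_\lambda^{S(r/e)}\rho\,|y'|\,dq\ \ge\ \frac{b\lambda+(r/e)S(r/e)}{2}\;y(\lambda)\beta(r).$$
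Insert this in (1) and divide by $h(\lambda)=\lambda y(\lambda)$. For $r>b$, use only $S(r)\ge0$ and $z(r/e)\ge1$. We obtain
$$\frac{R(m^*,\mathbf F)}{h(\lambda)}\le\frac1e-I_1-I_2,\tag{3}$$
where
$$I_1=\int_{1/e}^1\beta(r)\Big[\frac b{2r}+\frac1{2e}-\mathbf 1(r\le b)\Big]dr,$$
$$I_2=\int_{1/e}^b\Big[(z(r)-1)(1-\beta(r))+\frac{\beta(r)}{2e}\big(z(r/e)-1\big)\Big]dr\ \ge\ 0.$$

*(ii) Bounding $I_1$.* By Chebyshev's inequality, the part of $I_1$ over $[1/e,b]$ is at least
$$\bar\beta\Big[\frac b2(1+\log b)-\Big(1-\frac1{2e}\Big)\Big(b-\frac1e\Big)\Big].$$
For the part over $[b,1]$, note that $q\mapsto y(\lambda)-y(q)$ is concave and nondecreasing. By Lemma 1, the function $s\mapsto y(\lambda)-y(S(1/s))$ is concave on $[1/b,\infty)$, and it vanishes at $1/b$. Comparing its values at $s=e/r$ and $s=e^2$ gives
$$\beta(r)\ \ge\ \frac{e/r-1/b}{e^2-1/b}\,\beta(1/e)\ \ge\ \frac{eb/r-1}{e^2b-1}\,\bar\beta .$$
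Moreover,
$$\int_b^1\Big(\frac{eb}r-1\Big)\Big(\frac b{2r}+\frac1{2e}\Big)dr=\int_b^1\Big(\frac{eb^2}{2r^2}-\frac1{2e}\Big)dr=\frac{(1-b)(e^2b-1)}{2e}.$$
So the part over $[b,1]$ is at least $\bar\beta(1-b)/(2e)$. Adding the two parts,
$$I_1\ge\bar\beta K(b),\qquad K(b)=\frac{b\log b-b}2+\frac3{2e}-\frac1{2e^2}.$$
The function $K$ is nonincreasing, since $K'(b)=\frac12\log b$. Also,
$$K(2/e)=\frac1e\Big(\log2-\frac12-\frac1{2e}\Big)>0,\qquad K(1)=-0.01584\ldots>-\frac1{8e^2}=-0.01691\ldots$$
If $b\le2/e$, then $I_1\ge0$ and (3) finishes the proof. From now on assume $b>2/e$. We still have
$$I_1\ge-\frac{\bar\beta}{8e^2}.\tag{4}$$
We cover this deficit in one of two ways, depending on $\eta=\lambda|y'(\lambda)|/y(\lambda)$.

*(iii) Thick market: $\eta\ge2$.* Convexity gives $y(3\lambda/4)\ge(1+\eta/4)\,y(\lambda)\ge\frac32y(\lambda)$. Hence $h(3\lambda/4)\ge\frac98h(\lambda)$. By (3) and (4),
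$$R(m^*,\mathbf F)\le\frac{h(\lambda)}e\Big(1+\frac1{8e}\Big)\le\frac{h(3\lambda/4)}e.$$

*(iv) Thin market: $\eta<2$.* Fix $r\in[1/e,b]$ and write $\beta=\beta(r)$. The tangent to $y$ at $\lambda$ gives $\beta\le\eta\,(z(r/e)-1)$, so $z(r/e)\ge1+\beta/2$. The function $1/z$ is convex and equals $1$ at $b$. Therefore
$$z(r)-1\ \ge\ 1-\frac1{z(r)}\ \ge\ \frac{b-r}{b-r/e}\Big(1-\frac1{z(r/e)}\Big)\ \ge\ (b-r)\frac{\beta}{2+\beta}\ \ge\ \frac{(b-r)\beta}4 .$$
The integrand of $I_2$ is thus at least
$$\frac\beta4\Big[(1-\beta)(b-r)+\frac\beta e\Big]\ \ge\ \frac\beta4\min\{b-r,\,1/e\}.$$
By Chebyshev's inequality, and because $b-1/e>1/e$,
$$I_2\ \ge\ \frac{\bar\beta}4\int_{1/e}^b\min\{b-r,\,1/e\}\,dr\ \ge\ \frac{\bar\beta}{8e^2}.$$
With (4), this gives $I_1+I_2\ge0$. By (3), $R(m^*,\mathbf F)\le h(\lambda)/e$. ∎

The next lemma, proved in Appendix A, bounds the right side of (2) under independent participation.

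**Lemma 2.** *If $B$ is binomial with $n\ge2$ trials and any success probability, then*
$$\Pr(B=1)+t\Pr(B\ge2)\le\kappa_ne^t\qquad\text{for all }t\in[0,1].$$

*Proof of Theorem 1.*

**Step 1 (Nature's optimality).** In $\mathcal F_{\rm reg}$, the number of active buyers with quantile at most $q$ is binomial with parameters $(n,\theta q)$. Proposition 2 and Lemma 2 give $R(m^*,\mathbf F)\le\kappa_n/e$.

**Step 2 (Seller's optimality).** This step is ABB's argument for their $e^{-2}$ bound. The distribution $D^*$ has density $1/(eb^2)$ on $[1/e,1)$, an atom $1/e$ at $1$, and mean $2/e$. For any incentive compatible and individually rational one-buyer mechanism $(x,p)$, Fubini's theorem gives
$$\mathbb E_{D^*}\,p(b)\le\mathbb E_{D^*}\Big[b\,x(b)-\int_0^bx(s)\,ds\Big]=\frac{x(1)}e-\int_0^{1/e}x(s)\,ds\le\frac1e.\tag{5}$$
Under $\mathbf F_b$, the optimal auction collects $v^{(1)}$ at every profile, and no mechanism collects more. Buyer $i$ is the only active buyer with probability $\kappa_n/n$, and the others then pay at most zero. Hence
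$$R(m,\mathbf F_b)\ge\frac{\kappa_n}n\sum_i\big(b-p_i(b,\mathbf 0_{-i})\big).$$
By (5), the average over $b\sim D^*$ is at least $\kappa_n(2/e-1/e)=\kappa_n/e$. ∎

**Remark.** The lower bound does not depend on atoms at positive values. If the value $b$ is replaced by a uniform value on $[b-\varepsilon,b]$, which is regular, the same argument loses at most $\varepsilon$.

## 4 Minimax Regret under Other Families of Distributions

### 4.1 Dependent Participation and Mixtures

Proposition 2 allows any law of $A$, so it also handles dependence. We consider three classes.

- $\mathcal F_{\rm aff}$ contains the regular markets whose participation indicators are exchangeable and affiliated. Affiliation means that their mass function satisfies $\nu(\mathbf a)\nu(\mathbf a')\le\nu(\mathbf a\wedge\mathbf a')\nu(\mathbf a\vee\mathbf a')$.
- $\mathcal F_{\rm mix}$ contains all mixtures of distributions in $\mathcal F_{\rm reg}$. A hidden state may thus affect both $\theta$ and $G$.
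- $\mathcal F^{\kappa}$ contains the regular markets, with arbitrary dependence in participation, for which $\max_qh(q)\le\kappa$. For $\kappa=1$ this places no restriction on participation.

**Proposition 3.** *For every $n\ge2$,*
$$\mathcal R_n(\mathcal F_{\rm aff})=\mathcal R_n(\mathcal F_{\rm mix})=\frac{\kappa_n}e,\qquad \mathcal R_n(\mathcal F^{\kappa})=\frac\kappa e\quad\text{for }\kappa\in[1/2,1].$$
*In each case $m^*$ is minimax optimal.*

*Proof.* The first two classes contain $\mathcal F_{\rm reg}$, so only their upper bounds need proof.

For each $m\in\mathcal M$, the inequality $\mathrm{Rev}(m,\mathbf F)-\mathrm{Rev}(m^*,\mathbf F)\le\kappa_n/e$ is linear in $\mathbf F$. It therefore passes from $\mathcal F_{\rm reg}$ to $\mathcal F_{\rm mix}$.

For $\mathcal F_{\rm aff}$, fix $q$ and let $Y_i$ indicate that buyer $i$ is active with quantile at most $q$. The joint mass function of the participation indicators and $\mathbf Y$ is $\nu(\mathbf a)\prod_ik(a_i,Y_i)$, where $k$ is the conditional law of $Y_i$. Each factor $k$ satisfies the affiliation inequality, because $k(0,1)=0$. Products and marginals of affiliated functions are affiliated (Karlin and Rinott 1980). So $\mathbf Y$ is exchangeable and affiliated.

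Let $P_0=\Pr(\mathbf Y=\mathbf 0)$. For exchangeable affiliated variables, Lemma 1 of ABB states that
$$\Pr(Y_1=\dots=Y_{n-1}=0)\le P_0^{(n-1)/n}.$$
Let $B$ be binomial with $n$ trials and $\Pr(B=0)=P_0$. Then $h(q)\le n(P_0^{(n-1)/n}-P_0)=\Pr(B=1)$, and
$$h(q)+tH(q)=(1-t)h(q)+t(1-P_0)\le\Pr(B=1)+t\Pr(B\ge2).$$
Now apply Lemma 2 and Proposition 2.

For $\mathcal F^\kappa$ with $\kappa\ge1/2$, we have $h+tH\le\kappa+t(1-\kappa)\le\kappa(1+t)\le\kappa e^t$. Proposition 2 gives the upper bound. For the lower bound, repeat Step 2 with exactly one buyer active with probability $\kappa$, and nobody active otherwise. ∎

### 4.2 Arbitrary I.I.D. Distributions

Without regularity, no dominant-strategy mechanism attains the value in Theorem 1.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $n\ge2$,*
$$\mathcal R_n(\mathcal F_{\rm iid})\ge\kappa_n\Big(\frac1e+\varepsilon_0\Big).$$
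*In particular, $\inf_{n\ge2}\mathcal R_n(\mathcal F_{\rm iid})>e^{-2}$.*

The idea is that a mechanism with regret near $\kappa_n/e$ must behave like $m^*$ on certain profiles with one or two positive bids. Now start from $\mathbf F_1$ and occasionally add a buyer of value $c>1/e$. If he is alone, the seller gains $c-1/e$. If he meets one buyer of value $1$, her revenue changes from $1-1/e$ to $c$. To first order these events are equally likely, so the net effect is proportional to $2c-1$. It is negative on $(1/e,1/2)$, an interval that is nonempty because $e>2$. The proof is in Appendix B.

## 5 Minimax Optimal Mechanism and Performance: General Insights

### 5.1 Comparison with Bid-Independent Reserves

Let $\mathrm{SPA}(\Phi)$ be the second-price auction whose reserve has distribution function $\Phi$, independently of the bids. ABB show that this format is optimal against the first-best benchmark. On $\mathcal F_{\rm reg}$, it is not optimal against the second-best.

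**Proposition 4.** *For every $n\ge2$ and every $\Phi$, the worst-case regret $\omega$ of $\mathrm{SPA}(\Phi)$ over $\mathcal F_{\rm reg}$ satisfies*
$$\omega\ge\kappa_n(1-\omega+\omega\log\omega).$$
*Consequently, $\omega>1.2\,\mathcal R_n(\mathcal F_{\rm reg})$.*

*Proof.* By Theorem 1, $0<\omega\le1$. If all buyers have value $v$, the regret is $v(1-\Phi(v))$. Hence $\Phi(v)\ge1-\omega/v$. Under $\mathbf F_1$, a lone active buyer pays $\Phi(1)-\int_0^1\Phi$ in expectation. Therefore
$$\omega\ge\kappa_n\int_0^1\Phi(v)\,dv\ge\kappa_n\int_\omega^1\Big(1-\frac\omega v\Big)dv=\kappa_n(1-\omega+\omega\log\omega).$$
The last factor decreases in $\omega$. If $\omega\le1.2\,\kappa_n/e$, then $\omega\le0.6/e$, so this factor exceeds $0.445>1.2/e$. That is a contradiction. ∎

The middle row of Table 1 solves this inequality and rounds down. As $n\to\infty$, the excess regret is at least 36%.

### 5.2 Comparison with Non-Truthful Mechanisms

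ABB also ask about mechanisms without dominant strategies, such as first-price auctions. Consider the following *informed-buyer model* for an i.i.d. distribution. The active buyers are those with positive values, and the others take no part. The distribution and the active set are common knowledge among the active buyers.

The seller observes the active set. For each such set she chooses any game in which a buyer can opt out at zero payoff. She also selects the Bayes–Nash equilibrium played under each distribution.

**Proposition 5.** *In the informed-buyer model, the minimax regret is $\kappa_n/e$ over both $\mathcal F_{\rm reg}$ and $\mathcal F_{\rm iid}$.*

*Proof.* Under $\mathbf F_b$, voluntary participation bounds expected revenue by $b$ for every nonempty active set. A lone buyer chooses from a menu that does not depend on $b$, so (5) applies to his payment. Step 2 of the proof of Theorem 1 therefore gives the lower bound.

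For the upper bound we use the familiar device of eliciting the prior from the buyers (see Caillaud and Robert 2005). With two or more active buyers, ask each for his value and for the distribution of positive values. If the reported distributions agree, run a dominant-strategy auction that is within $\varepsilon$ of optimal for that distribution. Otherwise do not sell. Truthful reporting is an equilibrium.

With one active buyer, post the random price $r$ of Definition 2. It earns $\max(v-1/e,0)$ from value $v$. The benchmark is at most the expected revenue of a seller who optimizes separately for each active set. So the regret is at most $\Pr(N=1)/e+\varepsilon\le\kappa_n/e+\varepsilon$. ∎

On $\mathcal F_{\rm reg}$, the auction $m^*$ thus matches the best mechanism that can ask the buyers for the prior, although it needs no assumption on their beliefs. On $\mathcal F_{\rm iid}$, Theorem 2 shows that dominant strategies have a strictly positive cost. This is an additive analogue of the revelation gap of Feng and Hartline (2018).

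## 6 Conclusion

For regular values in $[0,1]$ and an unknown common participation probability, the worst-case cost of not knowing the distribution is exactly $\kappa_n/e$. It is the one-buyer regret multiplied by the largest possible chance of facing a single buyer. A second-price auction attains it, provided that its random reserve is waived when the runner-up bids high enough.

The minimax regret for arbitrary i.i.d. distributions remains open. It lies above $\kappa_n/e$ by Theorem 2, and it is at most ABB's first-best value. The exact value when all buyers are known to participate is also not determined here.

## Appendix A: Proof of Lemma 2

For success probability $q$, write $h(q)=\Pr(B=1)$ and $H(q)=\Pr(B\ge2)$. Then
$$h'(q)+tH'(q)=n(1-q)^{n-2}\big[1-nq+t(n-1)q\big].$$
So $M(t)=\max_q\,(h(q)+tH(q))$ is attained at $q_t=1/(n-t(n-1))$, which increases with $t$. For $t<1$, the first-order condition gives $M'(t)=H(q_t)$. Hence
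$$\big(e^{-t}M(t)\big)'=e^{-t}h(q_t)\Big[\frac{(1-t)H(q_t)}{h(q_t)}-1\Big].$$
Since $1-t=(1-q_t)/((n-1)q_t)$,
$$\frac{(1-t)H(q_t)}{h(q_t)}=\frac1{n(n-1)}\sum_{k=2}^n\binom nk\Big(\frac{q_t}{1-q_t}\Big)^{k-2}.$$
This is nondecreasing in $t$. The derivative of $e^{-t}M(t)$ can therefore change sign only from negative to positive, so the maximum over $[0,1]$ is at an endpoint. The endpoint values are $\kappa_n$ and $1/e$, and $\kappa_n>1/e$. ∎

## Appendix B: Proof of Theorem 2

Write $\kappa=\kappa_n$. Suppose that $m\in\mathcal M$ has regret at most $\kappa(1/e+\varepsilon)$ on all of $\mathcal F_{\rm iid}$, where $0<\varepsilon\le10^{-4}$. Put $\delta=\sqrt\varepsilon$. All constants in $O(\cdot)$ are absolute; recall that $\kappa>1/e$.

Averaging over permutations of the buyers preserves membership in $\mathcal M$ and revenue under i.i.d. values. So assume that $m$ is symmetric. Let $T_1(v)$ and $T_2(v,w)$ be the total payments at $(v,0,\dots,0)$ and $(v,w,0,\dots,0)$. Let $x(v,w)$ be the first buyer's allocation at the second profile. Revenue is welfare minus utilities, so
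$$T_2(v,w)\le v\,x(v,w)+w\,x(w,v)-\int_0^vx(s,w)\,ds-\int_0^wx(s,v)\,ds.\tag{6}$$
When each buyer is active with probability $1/n$, exactly one is active with probability $\kappa$, and exactly two with probability $\kappa/2$.

**Step 1 (Equal values).** Let $\Delta(v)=T_1(v)-v+1/e+\varepsilon$. Under $\mathbf F_v$, the regret is at least
$$\kappa\,(v-T_1(v))+\frac\kappa2\,(v-T_2(v,v)).$$
The assumed regret bound and (6) give, for every $v\in(0,1]$,
$$0\le\int_0^vx(s,v)\,ds\le\Delta(v).\tag{7}$$
By (5), $\mathbb E_{D^*}\Delta\le\varepsilon$. The distribution $D^*$ has an atom $1/e$ at $1$ and density at least $1$ on $[0.37,0.41]$. Hence $\Delta(1)=O(\varepsilon)$. By averaging, there is also $c\in[0.37,0.40]$ such that $\Delta(c)+\Delta(c')=O(\varepsilon)$, where $c'=c+\delta$. Monotonicity and (7) give $\delta\,x(c,c')\le\Delta(c')$, so
$$x(c,c')=O(\delta).\tag{8}$$

**Step 2 (Nearly equal values).** Give each buyer the values $c$ and $c'$ with probability $1/(2n)$ each, and $0$ otherwise. The benchmark is at least the revenue of the posted price $c$.

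With one active buyer, $m$ earns at most $c-1/e+O(\delta)$. With probability $\kappa/4$ there are exactly two active buyers with different values, and $m$ earns $T_2(c',c)$. At the remaining nonzero profiles it earns at most $c+\delta$, and at the zero profile at most $0$. The regret is therefore at least
$$\frac\kappa e+\frac\kappa4\big(c-T_2(c',c)\big)-O(\delta).$$
It follows that $T_2(c',c)\ge c-O(\delta)$. By (6) and (8), $x(c',c)\ge1-O(\delta)$. Monotonicity and (6) then give
$$T_2(1,c)\le1-(1-c')\,x(c',c)\le c+O(\delta).\tag{9}$$

**Step 3 (Rare weak buyers).** Let $\mu=0.1$. Give each buyer the value $1$ with probability $1/n$, the value $c$ with probability $\mu/n$, and $0$ otherwise. Let $P_{jk}$ be the probability that $j$ buyers have value $1$ and $k$ have value $c$. By Bernoulli's inequality,
$$P_{10}=\kappa\Big(1-\frac\mu{n-1}\Big)^{n-1}\ge\kappa(1-\mu),\qquad P_{11}=\kappa\mu\Big(1-\frac\mu{n-1}\Big)^{n-2}\ge\kappa\mu(1-\mu).$$
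Also $P_{01}=\mu P_{10}\le\kappa\mu$. A union bound over pairs gives
$$\sum_{k\ge2}P_{0k}\le\binom n2\Big(\frac\mu n\Big)^2\Big(1-\frac1n\Big)^{n-2}=\frac{\kappa\mu^2}2.$$
Comparing $m$ with the posted price $1$, its regret is at least
$$P_{10}\,(1-T_1(1))+P_{11}\,(1-T_2(1,c))-P_{01}\,T_1(c)-c\sum_{k\ge2}P_{0k}.$$
Divide by $\kappa$, and use (9) and the bounds on $\Delta(1)$ and $\Delta(c)$:
$$\frac1e+\varepsilon\ \ge\ \frac{1-\mu}e+\mu(1-\mu)(1-c)-\mu\Big(c-\frac1e\Big)-\frac{c\mu^2}2-O(\delta)\ \ge\ \frac1e+\mu(1-2c)-\mu^2-O(\delta).$$
Since $c\le0.4$, we obtain $\varepsilon\ge0.01-O(\sqrt\varepsilon)$. This fails for a sufficiently small absolute constant $\varepsilon=\varepsilon_0>0$, which proves the theorem. ∎
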